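\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{How Many Negative Resistors Does It Take\\ to Solve a Linear Program?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analog linear programming (LP) circuit of Vichik and Borrelli is passive at its ports and spends a negative resistor on every constraint. We ask whether another circuit of this kind can spend fewer. We characterize the polytopes over which a passive circuit with $k$ negative resistors and $N$ diodes can optimize. For $m$ constraints in $n$ variables, $\min(m,n)$ negative resistors always suffice. However, for random constraints with $3n\le m\le n^{O(1)}$, every circuit with at most $\exp(n^{0.49})$ diodes needs $(1-o(1))m$ of them. This holds for any topology and any number of positive resistors, even if the feasible set is only approximated within a constant factor. When the diodes are grounded, as in the original design, it holds up to $\exp(n^{1-o(1)})$ diodes, and this exponent is optimal.
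\end{abstract}

\section{Introduction}

Vichik and Borrelli~\cite{VB13} proposed an analog LP solver for Model Predictive Control (MPC). A network of resistors, diodes and sources confines $n$ terminal voltages to the feasible polytope. A cost source pulls on the terminals, and once the pull is strong enough they rest exactly at an optimizer. The constraints are rigid because each one has a negative resistor that cancels the resistance of its summing node. The resistor network as a whole remains passive.

Negative resistors are built from operational amplifiers, whose slew rate limited the speed of the prototype in~\cite{VB13}. That design uses up to $m+n$ of them: one for each of the $m$ constraints, and one for each variable that is needed with both signs. It is natural to ask whether constraints can share negative resistors, at the price of more diodes and positive resistors.

Sharing is possible. One negative resistor enforces all $2^n$ facets of the one-norm ball, and $n$ suffice for any polytope if diodes are free. Our main result is that for typical constraints sharing is prohibitively expensive. With high probability, a passive circuit that enforces $m$ Gaussian constraints with $N$ diodes has at least
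\[
m\left[1-C\Big(\frac{\log^2 m\,\log^2 N}{n}\Big)^{1/3}\right]
\]
negative resistors. A circuit with $m$ negative resistors and $m$ diodes exists, so the leading constant is exact. For explicit constraints with coefficients $\pm1$ we obtain the same order up to logarithmic factors.

Section~\ref{sec:prev} reviews related results. Section~\ref{sec:circuit} defines the circuits and gives the constructions. Section~\ref{sec:analysis} proves the characterization and the lower bounds. Examples follow in Section~\ref{sec:examples}, and open points in Section~\ref{sec:concl}.

\section{Previous works}\label{sec:prev}

\subsection{Amplifier counts in optimization circuits}

Dennis~\cite{Dennis} solved network flow problems with diodes and sources, and general LPs by adding a multiport DC transformer. He also related steady states to quadratic programs, a principle that we use in Lemma~\ref{lem:qp}. The circuits of Tank and Hopfield~\cite{TH} and Kennedy and Chua~\cite{KC} have amplifiers for each variable and each constraint, as do those produced by the recent synthesis tool of Khoja et al.~\cite{Khoja}. The design of~\cite{VB13} was extended to quadratic programs in~\cite{VB14}, again with a negative resistor per constraint. All these works give constructions. We know of no earlier lower bound on the number of negative resistors.

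\subsection{Lower bounds for linear formulations}

Our circuits correspond to extended formulations, in which diodes are inequalities and negative resistors are equations. The theory begun by Yannakakis~\cite{Yan} counts inequalities and treats equations as free. For example, Kwan, Sauermann and Zhao~\cite{KSZ} found polytopes of dimension $m^{o(1)}$ with at most $m$ facets that need $m^{1-o(1)}$ inequalities. Litvak, Rudelson and Tomczak-Jaegermann~\cite{LRT} proved lower bounds for approximate formulations. Such results constrain $N$, whereas we let $N$ be far larger than $m$.

The closest trade-off is due to Conforti, Di Summa and Faenza~\cite{CDF}. They showed that polynomial-size formulations of certain $n$-dimensional polytopes need $\Omega(n)$ additional variables. Their method counts faces. A polytope with $m$ facets has $\exp(O(n\log m))$ faces, so counting them cannot give a bound of order $m$ when $m\gg n\log m$. We must also allow an arbitrary network of difference constraints, whose cycles supply many linear relations at no charge.

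Several of our tools are borrowed. The exactness of a strong drive is the exact regularization theorem of Mangasarian and Meyer~\cite{MM}. The use of Farkas multipliers follows~\cite{Yan}. Lemma~\ref{lem:heat} is a vector-valued relative of the localization of electrical flows~\cite{SRS}, and adapts the heat-flow and entropy method associated with its sharp form~\cite{GNS}. Lemma~\ref{lem:random} is a net argument in the style of Gluskin~\cite{Gl}, built from Maurey's sampling~\cite{Pi} and spectral sparsification~\cite{BSS}.

\section{Electric circuits with few negative resistors}\label{sec:circuit}

A \emph{circuit} has a ground node $0$, terminals $1,\dots,n$ with potentials $V\in\R^n$, and finitely many other nodes. Its elements are resistors of either sign and the diodes described below. Some nodes are designated as \emph{ports}. These include $0,\dots,n$ and both ends of every diode. The vector of port potentials is $z$, with $z_0=0$ and $(z_1,\dots,z_n)=V$. The remaining nodes are \emph{internal}.

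\begin{assumption}[passivity]\label{ass:passive}
Whenever Kirchhoff's current law (KCL) holds at the internal nodes, the total power absorbed by the resistors is non-negative.
\end{assumption}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of the absolute values of all entries of a vector or matrix. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. Logarithms are natural. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

\subsection{Equality constraint}\label{ssec:eq}

The equality block of~\cite{VB13} requires non-negative coefficients. A balanced version handles both signs with one negative resistor. Let $\sum_{v\ne0}w_vz_v=0$ be a non-trivial equation. Put $w_0=-\sum_{v\neq0}w_v$, so that the positive and negative parts $w^+,w^-$ of $w$ have the same sum $d>0$. Take two internal nodes with potentials $U_+$ and $U_-$. Connect them to each port $v$ by conductances $w_v^+$ and $w_v^-$ respectively, and to each other by a resistance $-2/d$. KCL at these nodes reads
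\[
\sum_v w_v^+z_v=\frac d2\,(U_++U_-)=\sum_v w_v^-z_v .
\]
It can be satisfied exactly when the given equation holds. In that case $U_\pm=\bar z\pm\eta$, where $\bar z=d^{-1}\sum_vw_v^+z_v$ and $\eta$ is arbitrary. The absorbed power is
\[
\sum_v|w_v|(z_v-\bar z)^2+2d\eta^2-\frac d2(2\eta)^2=\sum_v|w_v|(z_v-\bar z)^2\ge0 .
\]

\subsection{Inequality constraint}

A \emph{diode} $e=(u,v)$ is an ideal diode in series with a constant source $\beta_e\in\R$. Write $\nabla_ez=z_u-z_v$. The current $I_e$ from $u$ to $v$ satisfies
\begin{equation}\label{eq:diode}
\nabla_ez\le\beta_e,\qquad I_e\ge0,\qquad I_e(\beta_e-\nabla_ez)=0 .
\end{equation}
A voltage source alone is a pair of opposite diodes and is counted as two. A circuit is \emph{grounded} if every diode has an end at node $0$.

The constraint network of~\cite{VB13} is grounded, once each diode is placed next to its source as in the passivity proof given there. It satisfies Assumption~\ref{ass:passive}, because each of its blocks absorbs a weighted variance of the terminal potentials.

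\subsection{Cost function}

The cost is applied from outside. Given $c\in\R^n$ and a \emph{drive} $t>0$, connect terminal $j$ through a conductance $|c_j|$ to the potential $-t\sgn c_j$. For $c\ge0$ this is the cost circuit of~\cite{VB13} with $U_{\rm cost}=-t$.

We say that a circuit \emph{solves} a non-empty polytope $P$ if, for every $c$ and all $t$ beyond a threshold depending on $c$, a steady state exists and every steady state has
\[
V\in\operatorname*{argmin}_{x\in P}\;c^Tx .
\]
This is the guarantee in Theorem~1 of~\cite{VB13}.

\subsection{Assembling the blocks}\label{ssec:assemble}

Let $Z$ be the set of port potentials that satisfy all inequalities $\nabla_ez\le\beta_e$ and extend to the internal nodes in accordance with KCL. Its projection $Q\subset\R^n$ on the terminals is the set \emph{enforced} by the circuit. An \emph{$(N,k)$-formulation} is a description
\begin{equation}\label{eq:form}
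Q=\{(z_1,\dots,z_n):\ z_0=0,\ \ \nabla_ez\le\beta_e\ \text{for all } e,\ \ Wz=0\}
\end{equation}
with any number of variables, at most $N$ inequalities, and at most $k$ rows in $W$. It is grounded if every pair $e$ contains $0$. A constant in an equation is supplied by a variable fixed at $1$ with two grounded inequalities.

Given~\eqref{eq:form}, make each variable a port, each inequality a diode, and each equation a block from Section~\ref{ssec:eq}. The resulting circuit is passive and enforces $Q$.

\begin{proposition}[constructions]\label{prop:upper}
Let $P\subset\R^n$ be a non-empty polytope given by $m$ inequalities. Then $P$ has
\begin{enumerate}
\item[(a)] a grounded formulation with $k=N=m$;
\item[(b)] a formulation with $k=n$;
\item[(c)] for $0<\varepsilon\le1$, a grounded formulation with $k\le\varepsilon m+n+1$ and $N\le m(14/\varepsilon)^n+2$.
\end{enumerate}
\end{proposition}

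\begin{proof}
(a) Replace $a_i^TV\le b_i$ by $x_i=a_i^TV$ and $x_i\le b_i$.

(b) If $v_1,\dots,v_q$ are the vertices of $P$, use $0=x_0\le x_1\le\dots\le x_q=1$ and $V=\sum_l(x_l-x_{l-1})v_l$.

(c) Enclose $P$ in a simplex. Split the inequalities into $\lceil m/g\rceil$ groups of size at most $g=\lceil(n+1)/\varepsilon\rceil$. Each group cuts from the simplex a polytope with at most $\binom{g+n+1}{n}\le(14/\varepsilon)^n$ vertices $v_l$. Describe it by $x_l\ge0$ and the $n+1$ equations $V=\sum_lx_lv_l$, $\sum_lx_l=1$. The intersection of these polytopes is $P$.
\end{proof}

\section{Analysis of the number of negative resistors}\label{sec:analysis}

We first show that every passive circuit, however it is wired, amounts to a formulation~\eqref{eq:form}. We then bound the number of equations in such a formulation.

\subsection{Steady state of a passive circuit}

\begin{lemma}\label{lem:qp}
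Consider a passive circuit with $k$ negative resistors. There is a matrix $W$ with at most $k$ rows such that $Z=\{z:\nabla_ez\le\beta_e\text{ for all }e,\ Wz=0\}$. For each $c$ there is a quadratic form $R$, non-negative on $\ker W$, such that the steady-state port potentials at any drive $t$ are exactly the minimizers of
\begin{equation}\label{eq:qp}
R(z)+t\,c^TV\quad\text{over } z\in Z .
\end{equation}
\end{lemma}

\begin{proof}
Delete the ground coordinate. Partition the symmetric conductance matrix of the resistors as
\[
L=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix},
\]
with the ports first. KCL for the internal potentials $y$ is $L_{21}z+L_{22}y=0$. It is solvable exactly when $z$ is orthogonal to $L_{12}(\ker L_{22})$. Let the rows of $W$ be a basis of this last space.

Write $L=L_{\rm pos}-L_{\rm neg}$, where both matrices are positive semidefinite and $\operatorname{rank}L_{\rm neg}\le k$. Let $y\in\ker L_{22}$ and $\tilde y=(0,y)$, and suppose $L_{\rm neg}\tilde y=0$. Then $\tilde y^TL_{\rm pos}\tilde y=y^TL_{22}y=0$. Hence $L_{\rm pos}\tilde y=0$, and so $L_{12}y=0$. Thus $L_{12}$ vanishes on a subspace of $\ker L_{22}$ of codimension at most $k$, and $W$ has at most $k$ rows.

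Let $H=L_{11}-L_{12}L_{22}^\dagger L_{21}$, where $\dagger$ denotes the pseudoinverse. For $z\in\ker W$, the possible currents from the ports into the resistors form the set $Hz+\range W^T$. The absorbed power is $z^THz$, which is non-negative by passivity. The cost circuit draws the current $|c_j|V_j+tc_j$ from terminal $j$. Therefore KCL at the ports, together with~\eqref{eq:diode}, is the Karush--Kuhn--Tucker system of~\eqref{eq:qp} for
\[
R(z)=\tfrac12z^THz+\tfrac12\sum_j|c_j|V_j^2 .
\]
The constraints are linear and $R$ is convex on $\ker W$, so this system characterizes the minimizers.
\end{proof}

\subsection{Equivalence of circuits and formulations}

\begin{theorem}[characterization]\label{thm:equiv}
A passive circuit solves a non-empty polytope $P$ if and only if it enforces $P$. Consequently, $P$ is solved by a passive circuit with at most $N$ diodes and $k$ negative resistors if and only if it has an $(N,k)$-formulation. The same holds for grounded circuits and grounded formulations.
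\end{theorem}

\begin{proof}
Suppose that $Q=P$, and let $J=\min_Pc^Tx$. A quadratic bounded below on a non-empty polyhedron attains its minimum. So $R$ has a minimizer $z^*$ on $\{z\in Z:c^TV\le J\}$. If $t_0$ is a multiplier of the last constraint, then $z^*$ minimizes $R+t_0c^TV$ on $Z$. For $t>t_0$, the objective of~\eqref{eq:qp} is the sum of this function and $(t-t_0)c^TV$, and $z^*$ minimizes both. Hence minimizers exist, and all of them have $c^TV=J$.

Conversely, suppose that the circuit solves $P$. For a steady state with terminal potentials $V_t$ and any $z'\in Z$, Lemma~\ref{lem:qp} and $R\ge0$ give
\begin{equation}\label{eq:limit}
c^TV_t\le c^TV'+R(z')/t .
\end{equation}
For large $t$ we have $V_t\in Q$ and $c^TV_t=\min_Pc^Tx$. Letting $t\to\infty$ shows that $\min_Qc^Tx=\min_Pc^Tx$ for every $c$. Both sets are closed and convex, so $Q=P$. The remaining claims follow from Lemma~\ref{lem:qp} and Section~\ref{ssec:assemble}.
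\end{proof}

\subsection{One negative resistor per constraint}

Let $A\in\R^{m\times n}$ have rows $a_i^T$, with $m\ge2$, and let $P=\{V:AV\le\mathbf 1\}$.

\begin{assumption}\label{ass:approx}
The circuit has $k$ negative resistors and at most $N$ diodes, where $N\ge2$. For some $\alpha\ge1$, its enforced set satisfies
\[
\alpha^{-1}(P\cap-P)\subset Q\subset P .
\]
We put $p=1$ if the circuit is grounded, and $p=2$ otherwise.
\end{assumption}

\begin{theorem}[random constraints]\label{thm:main}
Let $2\le n\le m$, and let the entries of $A$ be independent $\mathcal N(0,1/n)$ variables. With probability at least $1-2m\exp(-n/2)$, every circuit satisfying Assumptions~\ref{ass:passive} and~\ref{ass:approx}, for any $N$ and $\alpha$, has
\begin{equation}\label{eq:main}
k\ \ge\ m\left[1-C\Big(\frac{\alpha^2\log^2m\,\log^pN}{n}\Big)^{1/3}\right].
\end{equation}
\end{theorem}

\begin{theorem}[incoherent constraints]\label{thm:explicit}
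Suppose that $|a_i|=1$ and $A_{ij}^2\le\kappa$ for all $i,j$, and that $|a_i^Ta_l|\le\kappa$ for $i\ne l$. Every circuit satisfying Assumptions~\ref{ass:passive} and~\ref{ass:approx} with $\kappa\,\alpha^2\log m\,\log^pN\le c_0$ has
\[
k\ \ge\ \frac{c_0\,m}{\alpha^2\log m\,\log^pN}.
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:equiv}, a circuit that solves $P$ or $P\cap-P$ satisfies Assumption~\ref{ass:approx} with $\alpha=1$. For Gaussian $A$ with $m\ge3n$, the set $P$ is bounded with probability tending to one, by Wendel's formula~\cite{We}.
\end{remark}

\begin{remark}[sharpness]
Let $3n\le m\le n^{O(1)}$ and fix $\alpha$. Then~\eqref{eq:main} gives $k\ge(1-o(1))m$ whenever $\log N=o(\sqrt n/\log n)$. For grounded circuits, $\log N=o(n/\log^2n)$ suffices. Proposition~\ref{prop:upper}(a) attains $k=m$. Proposition~\ref{prop:upper}(c) gives $k\le m/2$ for large $n$ with $\log N=O(n)$. Thus the range of $\log N$ for grounded circuits is optimal up to a factor of order $\log^2n$.
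\end{remark}

Both theorems rest on the following notion. A \emph{$(k,K)$-decomposition} of $A$ is a finite sum
\begin{equation}\label{eq:dec}
A=S+\sum_\tau g_\tau\nu_\tau^T,\qquad \|S\|_1\le Km,\qquad\sum_\tau\|g_\tau\|_1|\nu_\tau|\le Km,
\end{equation}
where $\nu_\tau\in\R^n$ and the vectors $g_\tau\in\R^m$ span a space of dimension at most $k$.

The proof has three stages. Lemma~\ref{lem:heat} splits a vector-valued potential on the diode graph into scalar potentials at small cost. Lemma~\ref{lem:dec} uses this to turn a circuit into a decomposition in which $K$ depends only logarithmically on $N$. Finally, Lemmas~\ref{lem:random} and~\ref{lem:incoh} show that a small $K$ forces a large $k$.

For a multigraph with edge weights $F_e\ge0$, and a scalar or vector function $\phi$ on its vertices, let
\[
\TV(\phi)=\sum_eF_e|\nabla_e\phi| .
\]

\begin{lemma}[splitting a vector potential]\label{lem:heat}
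Let the graph have at most $N$ edges, and let $\chi$ map its vertices to $\R^n$. There are finitely many scalar functions $\phi_\tau$ and vectors $\nu_\tau$ such that $\nabla_e\chi=\sum_\tau(\nabla_e\phi_\tau)\nu_\tau$ whenever $F_e>0$, and
\[
\sum_\tau\TV(\phi_\tau)|\nu_\tau|\le\sqrt{2\log(2N)}\;\TV(\chi).
\]
\end{lemma}

\begin{proof}
Delete the edges with $F_e=0$ and contract those with $\nabla_e\chi=0$. Discard loops and isolated vertices. It suffices to treat the remaining graph, which we may assume is non-empty. It has at most $2N$ vertices. Put
\[
T=\TV(\chi),\qquad\ell_e=|\nabla_e\chi|,\qquad\sigma_e=F_e/\ell_e,\qquad\omega_v=\sum_{e\ni v}F_e\ell_e .
\]
Then $\sum_e\sigma_e\ell_e^2=T$ and $\sum_v\omega_v=2T$. The Laplacian
\[
(\Delta\phi)(u)=\frac1{\omega_u}\sum_{e=\{u,v\}}\sigma_e\big(\phi(u)-\phi(v)\big)
\]
is self-adjoint and positive semidefinite in $\ell^2(\omega)$, with $\langle\phi,\Delta\phi'\rangle=\sum_e\sigma_e\nabla_e\phi\,\nabla_e\phi'$. Let $\mathbf 1_v$ be the indicator of $v$, and define
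\[
h_{s,v}=\exp(-s\Delta)\,\mathbf 1_v/\omega_v,\qquad \nu_s=\Delta\exp(-s\Delta)\,\chi .
\]
For $s>0$, the function $h_{s,v}$ is positive on the component of $v$ and zero elsewhere, and $\sum_u\omega_uh_{s,v}(u)=1$. Expansion in eigenfunctions gives
\begin{align}
\chi-\bar\chi&=2\int_0^\infty\exp(-s\Delta)\nu_s\,ds=2\int_0^\infty\sum_v\omega_v\,h_{s,v}\,\nu_s(v)\,ds,\label{eq:rep}\\
\int_0^\infty\sum_v\omega_v|\nu_s(v)|^2ds&=\tfrac12\langle\chi,\Delta\chi\rangle=T/2,\label{eq:energy}
\end{align}
where $\bar\chi$ is constant on each component.

Write $h=h_{s,v}$ and $D_{s,v}=\sum_e\sigma_e\nabla_eh\,\nabla_e\log h$, the sum being over the component of $v$. Then $D_{s,v}$ is minus the derivative in $s$ of $\sum_u\omega_uh(u)\log h(u)$. This quantity starts at $-\log\omega_v$. By Jensen's inequality it never falls below $-\log(2T)$. Hence
\begin{equation}\label{eq:entropy}
\int_0^\infty\sum_v\omega_vD_{s,v}\,ds\le\sum_v\omega_v\log\frac{2T}{\omega_v}\le2T\log(2N).
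\end{equation}
For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. The Cauchy--Schwarz inequality therefore gives
\[
\TV(h)^2=\Big(\sum_e\sigma_e\ell_e|\nabla_eh|\Big)^2\le D_{s,v}\sum_{e=\{u,u'\}}\sigma_e\ell_e^2\,\frac{h(u)+h(u')}2=\frac{D_{s,v}}2 .
\]
Combining this with~\eqref{eq:energy} and~\eqref{eq:entropy}, again by Cauchy--Schwarz, we obtain
\[
2\int_0^\infty\sum_v\omega_v\TV(h_{s,v})|\nu_s(v)|\,ds\le2\sqrt{T\log(2N)}\sqrt{T/2}=T\sqrt{2\log(2N)} .
\]
The arrays $((\nabla_e\phi)\nu)_e$ with $\TV(\phi)\le1$ and $|\nu|\le1$ form a compact set in a finite-dimensional space, so their convex hull is closed. After applying $\nabla$, the integral~\eqref{eq:rep} can thus be replaced by a finite sum with the same bound.
\end{proof}

\begin{lemma}[from a circuit to a decomposition]\label{lem:dec}
Let Assumptions~\ref{ass:passive} and~\ref{ass:approx} hold, and let $|a_i|\le2$ for all $i$. Then $A$ has a $(k,K)$-decomposition with $1\le K^2\le C\alpha^2\log m\,\log^pN$.
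\end{lemma}

\begin{proof}
\emph{Step 1: multipliers.} Take $W$ from Lemma~\ref{lem:qp}. The inequalities $a_i^TV\le1$ hold on the non-empty polyhedron $Z$. By Farkas' lemma there are numbers $f_{ie}\ge0$ and a matrix $Y$ with at most $k$ columns such that
\begin{equation}\label{eq:farkas}
a_i^TV=\sum_ef_{ie}\nabla_ez+(YWz)_i\quad\text{for all $z$ with $z_0=0$},\qquad\sum_ef_{ie}\beta_e\le1 .
\end{equation}
Give the diode $e$ the weight $F_e=\sum_if_{ie}$. For a scalar function $\phi$ on the ports, define $\Gamma\phi\in\R^m$ by $(\Gamma\phi)_i=\sum_ef_{ie}\nabla_e\phi$. Since $\Gamma$ annihilates constants,~\eqref{eq:farkas} gives the second of the two properties
\begin{equation}\label{eq:gamma}
\|\Gamma\phi\|_1\le\TV(\phi),\qquad\Gamma\phi\in\range Y\ \text{ if }\ \phi(0)=\dots=\phi(n).
\end{equation}
Applied coordinatewise to an $\R^n$-valued function, $\Gamma$ produces an $m\times n$ matrix.

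\emph{Step 2: averaging over feasible states.} Let $\rho=\sqrt{8\log(4m)}$. A standard Gaussian vector in $\R^n$ lies in $\rho(P\cap-P)$ with probability at least $1-2m\exp(-\rho^2/8)=1/2$. Let $\xi$ be such a vector conditioned on this event. By symmetry, $\E\xi=0$. Each one-dimensional marginal of $\xi$ has density at most $2/\sqrt{2\pi}$, and a density bounded by $b$ has variance at least $1/(12b^2)$. Hence $\Sigma=\E\,\xi\xi^T\succeq I/8$.

The point $V=\xi/(\alpha\rho)$ lies in $Q$. Let $z\in Z$ be its lift of least norm. This is a piecewise affine function of $V$, so the expectations below exist. For every port $v$ put
\[
\mu(v)=\alpha\rho\,\Sigma^{-1}\E[z_v\,\xi]\in\R^n .
\]
Then $\mu(0)=0$, and for a terminal $j$ the vector $\mu(j)$ is the $j$th standard basis vector $\delta_j$. Each coordinate of $\mu$ lies in $\ker W$. Thus~\eqref{eq:farkas} yields
\[
\Gamma\mu=A .
\]

The slacks $\lambda_e=\beta_e-\nabla_ez$ are non-negative. By~\eqref{eq:farkas}, $\sum_ef_{ie}\lambda_e\le1-a_i^TV\le2$. Hence $\sum_eF_e\lambda_e\le2m$ for every value of $\xi$. Moreover, $\nabla_e\mu=-\alpha\rho\,\Sigma^{-1}\E[\lambda_e\xi]$. Choose unit vectors $\theta_e$ with $|\E[\lambda_e\xi]|=\E[\lambda_e\theta_e^T\xi]$. Then
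\begin{equation}\label{eq:tvmu}
\TV(\mu)\le8\alpha\rho\,\E\sum_eF_e\lambda_e\,\theta_e^T\xi\le16\alpha\rho m\,\E\max_e|\theta_e^T\xi|\le32\alpha\rho m\sqrt{2\log(2N)} .
\end{equation}
The last step is the standard bound on a maximum of Gaussians, doubled to account for the conditioning.

\emph{Step 3: removing the terminals.} Define $\psi=(\psi_1,\dots,\psi_n)$ by
\[
\psi_j(v)=\max\{0,\ 1-2|\mu(v)-\delta_j|\}.
\]
The balls of radius $1/2$ around the $\delta_j$ are disjoint and do not contain $0$. So $\psi=\mu$ at the nodes $0,\dots,n$, and at each port at most one $\psi_j$ is non-zero. It follows that $\|\nabla_e\psi\|_1\le4|\nabla_e\mu|$. With $S=\Gamma\psi$ and $\chi=\mu-\psi$ we have
\[
A=S+\Gamma\chi,\qquad\|S\|_1\le4\TV(\mu),\qquad\TV(\chi)\le5\TV(\mu),
\]
and $\chi$ vanishes at $0,\dots,n$.

\emph{Step 4: splitting.} Merge the nodes $0,\dots,n$ into one vertex and apply Lemma~\ref{lem:heat} to $\chi$. By~\eqref{eq:gamma}, the vectors $g_\tau=\Gamma\phi_\tau$ lie in $\range Y$, and
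\[
\Gamma\chi=\sum_\tau g_\tau\nu_\tau^T,\qquad\sum_\tau\|g_\tau\|_1|\nu_\tau|\le5\sqrt{2\log(2N)}\,\TV(\mu).
\]
For a grounded circuit use instead $\chi=\sum_{v\notin\{0,\dots,n\}}\mathbf 1_v\,\chi(v)$. Since every edge ends at $0$, we have $\sum_v\TV(\mathbf 1_v)|\chi(v)|=\TV(\chi)$, and the factor $\sqrt{2\log(2N)}$ disappears. In both cases~\eqref{eq:tvmu} gives the stated $K$.
\end{proof}

The next proof uses the following theorem of Batson, Spielman and Srivastava~\cite{BSS}. For any finite family of vectors $x_\tau\in\R^d$ there are weights $q_\tau\ge0$, at most $4d$ of them non-zero, such that
\begin{equation}\label{eq:bss}
\sum_\tau x_\tau x_\tau^T\preceq\sum_\tau q_\tau x_\tau x_\tau^T\preceq9\sum_\tau x_\tau x_\tau^T .
\end{equation}

\begin{lemma}[Gaussian matrices]\label{lem:random}
Let $A$ be as in Theorem~\ref{thm:main}. With probability at least $1-\exp(-m)$, every $(k,K)$-decomposition of $A$ with $K\ge1$ satisfies
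\[
m-k\le Cm\,(K^2\log m/n)^{1/3}.
\]
\end{lemma}

\begin{proof}
For an integer $r$ with $1\le r\le m/2$, put
\[
s=\Big\lfloor\frac{rn}{352\,m\log(2m+1)}\Big\rfloor,\qquad K_r=\frac rm\sqrt{\frac s{1352}} .
\]
Suppose that $s\ge1$. Steps 1--3 show that $A$ has an $(m-2r,K_r)$-decomposition with probability at most $\exp(-rn/32)$. In those steps we take such a decomposition and write $K=K_r$.

\emph{Step 1: few columns.} Drop the zero terms of~\eqref{eq:dec}. Rescale each pair $g_\tau,\nu_\tau$, keeping its product, so that $|\nu_\tau|=9K\|g_\tau\|_1$. Let $G_0$ have columns $g_\tau$ and let $M_0$ have rows $\nu_\tau^T$. Then
\[
A-S=G_0M_0,\qquad\sum_\tau\|g_\tau\|_1^2\le m/9,\qquad\|M_0\|_F^2\le9K^2m .
\]
Apply~\eqref{eq:bss} to $x_\tau=(g_\tau,\|g_\tau\|_1)\in\R^{m+1}$. Let $G$ consist of the non-zero columns $\sqrt{q_\tau}\,g_\tau$. There are at most $8m$ of them, and their squared one-norms sum to at most $m$. Since $GG^T\succeq G_0G_0^T$, the matrix $B=G^\dagger G_0$ satisfies $G_0=GB$ and $\|B\|\le1$. Put $M=BM_0$.

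Now replace each column $g$ of $G$ by $b=\lceil\|g\|_1^2\rceil$ copies of $g/\sqrt b$. Replace the matching row of $M$ by $b$ copies of that row divided by $\sqrt b$. This preserves $GM$ and $\|M\|_F$, and adds at most $m$ columns. After padding with zeros,
\[
A=S+GM,\qquad G\in\R^{m\times9m},\qquad\operatorname{rank}G\le m-2r,\qquad\|M\|_F\le3K\sqrt m,
\]
and each column of $G$ has one-norm at most $1$.

\emph{Step 2: a finite list of approximations.} A vector of one-norm at most $1$ is the mean of a random vector that is either zero or a signed basis vector. The average of $s$ independent copies is unbiased and has mean squared error at most $1/s$. Apply this independently to the columns of $G$ to obtain $\hat G$. Apply it with $sm$ copies to $S/(Km)$, and multiply by $Km$, to obtain $\hat S$. Using the independence of the columns for the middle bound, we have
\[
\E\|\hat G-G\|_F^2\le\frac{9m}s,\qquad\E\|(\hat G-G)M\|_F^2\le\frac{9K^2m}s,\qquad\E\|\hat S-S\|_F^2\le\frac{K^2m}s .
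\]
By Markov's inequality there is an outcome in which each of the three quantities is at most four times its bound. Fix one. The pair $(\hat G,\hat S)$ belongs to a list that does not depend on $A$ and has length at most
\[
(2m+1)^{9ms}(2mn+1)^{ms}\le(2m+1)^{11ms}\le\exp(rn/32).
\]

\emph{Step 3: each list entry is unlikely.} For each $\hat G$ in the list, fix an orthogonal projection $\Pi$ of rank $r$ onto eigenvectors for the $r$ smallest eigenvalues of $\hat G\hat G^T$. Since $\operatorname{rank}G\le m-2r$, the $2r$ smallest eigenvalues for our $\hat G$ sum to at most $\|\hat G-G\|_F^2\le36m/s$. Hence $\|\Pi\hat G\|^2\le36m/(sr)$, and
\begin{align*}
\|\Pi(A-\hat S)\|_F&\le\|S-\hat S\|_F+\|(G-\hat G)M\|_F+\|\Pi\hat G\|\,\|M\|_F\\
&\le8K\sqrt{\frac ms}+\frac{18Km}{\sqrt{sr}}\le\frac{26Km}{\sqrt{sr}}=\sqrt{\frac r2}.
\end{align*}
For a fixed list entry, however, $X=n\|\Pi(A-\hat S)\|_F^2$ is a possibly non-central chi-squared variable with $rn$ degrees of freedom. Thus $\E\exp(-X/2)\le2^{-rn/2}$, and
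\[
\Pr(X\le rn/2)\le\exp(rn/4)\,2^{-rn/2}\le\exp(-rn/16).
\]
A union bound over the list gives the probability $\exp(-rn/32)$.

\emph{Step 4: all values of $r$.} When $s\ge1$, this probability is at most $(2m+1)^{-11m}$. So with probability at least $1-\exp(-m)$, no $r$ with $s\ge1$ admits an $(m-2r,K_r)$-decomposition. On this event, take any $(k,K)$-decomposition with $K\ge1$, and let $r=\lfloor(m-k)/2\rfloor$. If $r\ge1$, then $s=0$ or $K>K_r$. In either case
\[
\frac{rn}{352\,m\log(2m+1)}<s+1\le\frac{1353\,K^2m^2}{r^2},
\]
so $r\le Cm(K^2\log m/n)^{1/3}$. Finally, $m-k\le2r+1$, and the additive $1$ is absorbed in the constant because $m\ge n$.
\end{proof}

\begin{lemma}[incoherent matrices]\label{lem:incoh}
Let $A$ be as in Theorem~\ref{thm:explicit}. If it has a $(k,K)$-decomposition with $\kappa K^2\le1/32$, then $k\ge m/(64K^2)$.
\end{lemma}

\begin{proof}
Take an Auerbach basis $(b_l)$ of the span of the $g_\tau$ in the one-norm. That is, $\|b_l\|_1=1$, and every $g$ in the span has coordinates of absolute value at most $\|g\|_1$ in this basis. Since $\sum_{i,l}|b_l(i)|\le k$, the set $\mathcal I=\{i:\sum_l|b_l(i)|\le2k/m\}$ has at least $m/2$ elements. For $i\in\mathcal I$ and $g$ in the span, $|g(i)|\le(2k/m)\|g\|_1$.

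Let $A_{\mathcal I}$ be $A$ with the rows outside $\mathcal I$ set to zero. For $g$ in the span,
\[
|A_{\mathcal I}^Tg|^2\le\sum_{i\in\mathcal I}g(i)^2+\kappa\|g\|_1^2\le(2k/m+\kappa)\|g\|_1^2 .
\]
Taking the trace inner product of~\eqref{eq:dec} with $A_{\mathcal I}$ gives
\[
m/2\le|\mathcal I|\le\sqrt\kappa\,Km+Km\sqrt{2k/m+\kappa}.
\]
As $\sqrt\kappa\,K\le1/4$, we get $2k/m+\kappa\ge1/(16K^2)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}]
For Gaussian $A$, concentration of the norm gives $|a_i|\le2$ for all $i$ with probability at least $1-m\exp(-n/2)$. Also $\exp(-m)\le m\exp(-n/2)$. Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:dec} and~\ref{lem:random}. Theorem~\ref{thm:explicit} follows from Lemmas~\ref{lem:dec} and~\ref{lem:incoh}.
\end{proof}

\section{Example applications}\label{sec:examples}

The first example is an explicit hard polytope. The second carries the lower bound over to the way the circuit is operated in MPC. The third shows savings on structured problems.

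\subsection{An explicit linear program}

Let $n$ be a large power of two and fix $d\ge2$. Index the variables by the field $\mathbb F_n$. For each of the $m=n^d$ polynomials $\pi(x)=\sum_{l=1}^d\pi_lx^{2l-1}$ over $\mathbb F_n$, impose
\[
-\sqrt n\le\sum_{x\in\mathbb F_n}(-1)^{\operatorname{Tr}\pi(x)}\,V_x\le\sqrt n .
\]
The linear polynomials give a Hadamard matrix, so these constraints define a polytope. The Weil--Carlitz--Uchiyama bound~\cite{CU} states that $|\sum_x(-1)^{\operatorname{Tr}\pi(x)}|\le(\deg\pi-1)\sqrt n$ when $\deg\pi$ is odd. Hence Theorem~\ref{thm:explicit} applies with $\kappa=2d/\sqrt n$.

A passive circuit that solves this polytope with polynomially many diodes therefore has $\Omega(m/\log^3m)$ negative resistors. The construction in Proposition~\ref{prop:upper}(a), with two diodes per row, uses $m$.

\subsection{MPC example}

In MPC the cost is fixed and the measured state varies. In~\cite{VB13} the state is imposed on some of the terminals. Consider the LP that evaluates a polyhedral stage cost at a state $x\in\R^n$:
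\[
\min\ V_{n+1}\qquad\text{s.t.}\qquad a_i^Tx\le V_{n+1},\quad i=1,\dots,m .
\]
Suppose that a passive circuit with $N$ diodes and $k$ negative resistors is operated with its first $n$ terminals held at $x$ and the cost applied to terminal $n+1$. Suppose also that, for every $x$ and all sufficiently large drives, it has a steady state with $V_{n+1}=\max_ia_i^Tx$.

Apply~\eqref{eq:limit} to the circuit with the $n$ sources attached. It shows that $\max_ia_i^Tx$ is the least value of $V_{n+1}$ that the circuit permits at $x$. Now remove those sources and add the grounded diode $V_{n+1}\le1$. The resulting circuit enforces $P$ on its first $n$ terminals, so Theorems~\ref{thm:main} and~\ref{thm:explicit} apply with $N+1$ diodes. The lower bounds thus hold for a parametric LP with a single decision variable and a fixed cost.

\subsection{Hardware example}

The polygon implemented in~\cite{TH,KC,VB13} is
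\[
5V_1-12V_2\le35,\qquad5V_1+2V_2\le35,\qquad V_1\ge-5,\qquad V_2\le5 .
\]
The general procedure of~\cite{VB13} assigns it six negative resistors. Its first two constraints are the projection of
\[
5V_1-12V_2+14x=35,\qquad x\ge0,\qquad x\ge V_2,
\]
so one negative resistor suffices. One is also necessary. Eliminating variables from difference constraints yields difference constraints, so with $k=0$ every edge would be horizontal, vertical or of slope one.

In the same way, the ball $\|V\|_1\le1$ is the projection of $x_j\ge0$, $x_j\ge V_j$, $\sum_j(2x_j-V_j)=1$. It is solved with one negative resistor and $2n+2$ diodes.

\section{Conclusion}\label{sec:concl}

In a passive circuit, a negative resistor is worth exactly one linear equation added to a system of difference constraints. Structured constraints can share such equations. For random constraints, saving any fixed fraction of the $m$ negative resistors requires $\exp(\Omega(\sqrt n/\log m))$ diodes, and $\exp(\Omega(n/\log^2m))$ if they are grounded. In this sense the allocation of one negative resistor per constraint in~\cite{VB13} is asymptotically optimal.

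The results concern ideal elements at steady state, with terminals that stay feasible under an arbitrarily strong drive. They do not cover penalty circuits run at a fixed drive, outputs that carry no load, or amplifiers used in non-passive or non-reciprocal ways. For grounded circuits and polynomial $m$, the exponent of $n$ in the diode bound is optimal. For general circuits it lies between $1/2$ and $1$, and we leave its value open. We also do not know explicit constraints for which the factor $1-o(1)$ of Theorem~\ref{thm:main} holds.

\end{document}
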